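# A Convergence Criterion for 3D Symmetric Formations in Robotic Networks: a Dimension Counting Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the polyhedron convergence theorem of Singh, Schmerling and Pavone. The theorem concerns single-integrator robots that run a symmetric cyclic controller on an edge-connected family of regular faces. It states that they converge globally to the formation subspace whenever a projected Jacobian is negative definite. We keep this hypothesis and replace both the geometric analysis of the constraints and the use of contraction theory by a count of rows. The proof also identifies the limit: it is the orthogonal projection of the initial state onto the translated and scaled copies of the target. We then treat two companion theorems, on polygons with internal dynamics and on size control. Their eigenvalue hypotheses cannot hold as printed, so we prove them with the hypotheses restricted to the modes transverse to the formation. Size control also requires a bound on the time lag and an initial state outside a subspace of codimension two.

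## I. Introduction

Cyclic pursuit lets a team of robots produce a global pattern from a few relative position measurements [2], [3]. In the symmetric version, due to Ramirez and Slotine [4], each robot adds up rotated displacements to neighbors ahead of it and behind it. Singh, Schmerling and Pavone [1] used this law to build three-dimensional formations, by running one copy on each of several faces of a polyhedron. They single out this step as their main contribution, and its guarantee, the Polyhedron Convergence theorem [1, Thm. IV.8], is our subject.

The proof in [1] is the only earlier one that we know. Its last step is brief, but it rests on a chain of results:

- a characterization of the solutions of the polygon constraints, and their matrix form (Lemmas III.1 and III.3 there);
- a second characterization, for a face with one edge already in the correct plane (Corollary IV.5);
- an induction over a tree of faces, which determines the null space and rank of a reduced constraint matrix (Lemma IV.6);
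- orthonormalization of that matrix, an auxiliary system, and the contraction and partial contraction theorems of [5], [6].

The objective of this paper is to prove the theorem without any of these. The closed-loop matrix is symmetric, and it annihilates the four-dimensional space of translated and scaled targets. The hypothesis makes it definite on a space whose dimension is the number of constraints. For $n$ robots there are at least $3n-4$ constraints, so these two spaces account for all of $\mathbb R^{3n}$.

Describing a shape as the null space of a semidefinite matrix of maximal rank is an established idea. It underlies Connelly's stress matrices [7], and appears in formation control in the work of Zhao and Zelazo [8], Fathian et al. [9], and Martinez and Zelazo [10]. Those papers study other matrices and control laws. Our observation is that, for the controller of [1], the stability hypothesis and a vertex count already determine the null space, so the constraints never have to be solved.

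Our contributions are the following. First, we prove the polyhedron theorem under its original hypothesis, for all horizons and gains allowed in [1]. Second, we show that the eigenvalue hypotheses of the polygon and size theorems [1, Thms. III.5 and V.2] are never satisfied, and we correct them by omitting five modes. Third, we give short proofs of the corrected statements, where the size theorem keeps a bound on the time lag and must exclude degenerate initial states. These two proofs adapt known methods, which are credited where they are used.

Section II fixes notation. Section III introduces the planar controller, and Section IV proves the main theorem. Section V treats size control, and Section VI concludes. The whole proof of the main theorem consists of Lemma III.1 and the three steps following Theorem IV.1. The appendix serves only the companion results.

## II. Mathematical Preliminaries

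### A. Notation

We write $\mathcal N(A)$ for the null space of $A$, and $A\prec0$ if $A$ is negative definite. Norms are Euclidean and $j=\sqrt{-1}$. The counterclockwise rotation by $\theta$ about $e_z=(0,0,1)^T$ is $R_\theta$. On a stacked vector $x=(x_1,\dots,x_n)\in\mathbb R^{3n}$ it acts on each block $x_i$. The cyclic shift $Z$ is defined by $(Zx)_i=x_{i+1}$, with indices modulo $n$. The matrices $Z$ and $R_\theta$ are orthogonal and commute.

### B. Symmetric Linear Flows

Let $A\ne0$ be symmetric and positive semidefinite. Let $\Pi$ be the orthogonal projection onto $\mathcal N(A)$, and let $\lambda$ be the least positive eigenvalue. Expanding in an orthonormal eigenbasis shows that every solution of $\dot x=-Ax$ satisfies

$$\|x(t)-\Pi x(0)\|\le e^{-\lambda t}\,\|x(0)-\Pi x(0)\|,\qquad t\ge0. \tag{1}$$

## III. Symmetric Planar Formations

### A. Formation Subspace

Let $x_1,\dots,x_n\in\mathbb R^3$ be the positions of $n\ge3$ robots. As in [1], the subspace $\mathcal M_n$ is defined by $3(n-2)$ scalar *rotational* constraints and one *in-plane* constraint:

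$$x_{i+1}-x_i=R_{2\pi/n}(x_{i+2}-x_{i+1}),\qquad i=1,\dots,n-2, \tag{2a}$$

$$e_z^T(x_n-x_{n-1})=e_z^T(x_1-x_n). \tag{2b}$$

A *regular configuration* is one of the form

$$x_i=c+R_{-2\pi i/n}\,a,\qquad c,a\in\mathbb R^3,\quad a\perp e_z. \tag{3}$$

It is a horizontal regular polygon, reduced to a point when $a=0$.

### B. Symmetric Cyclic Controller

Fix a horizon $0<N<n-1$, gains $k_m>0$ and angles $\alpha_m$. The controller of [4] is

$$u_i=\sum_{m=1}^N k_m\big[R_{\alpha_m}(x_{i+m}-x_i)+R_{-\alpha_m}(x_{i-m}-x_i)\big]. \tag{4}$$

Thus $u=-\mathcal Lx$, where

$$\mathcal L=\sum_{m=1}^N k_m\big[(I-Z^m)R_{\alpha_m}+(I-Z^{-m})R_{-\alpha_m}\big].$$

The two terms in each bracket are transposes of one another, so $\mathcal L$ is symmetric. The following cancellation is known (see [4, Prop. IV.3] and [1, Rem. III.6]).

**Lemma III.1 (Regular Configurations Are at Rest).** *Every regular configuration $x$ lies in $\mathcal M_n$. If $\alpha_m=m\pi/n$ for all $m$, then also $\mathcal Lx=0$.*

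*Proof.* The edges of (3) are horizontal, and each is the preceding one rotated by $-2\pi/n$. This gives (2). For $\alpha=m\pi/n$ we have $x_{i\pm m}-c=R_{\mp2\alpha}(x_i-c)$. Hence the $m$th bracket in (4) equals

$$\big[(R_{-\alpha}-R_\alpha)+(R_\alpha-R_{-\alpha})\big](x_i-c)=0.\qquad\blacksquare$$

### C. Polygon Convergence

This subsection is not used in Section IV, and its proofs are in the appendix. Put

$$\mathcal P=(I-Z)(I-ZR_{2\pi/n}),$$

which is the matrix $\mathcal P_n$ of [1]. A *mode* is a pair $(\ell,\kappa)$ with $\ell\in\mathbb Z/n\mathbb Z$ and $\kappa\in\{-1,0,1\}$. Define

$$\omega_{\ell\kappa}=(1-e^{2\pi j\ell/n})(1-e^{2\pi j(\ell+\kappa)/n}),$$

$$\mu_{\ell\kappa}=2\sum_{m=1}^N k_m\big[\cos(\kappa\alpha_m)-\cos(\kappa\alpha_m+2\pi m\ell/n)\big]. \tag{5}$$

A mode is *transverse* if $\omega_{\ell\kappa}\ne0$. Exactly five modes are not: the three with $\ell=0$, together with $(-1,1)$ and $(1,-1)$.

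**Lemma III.2 (Modes).** *The matrices $\mathcal P$ and $\mathcal L$ have a common orthonormal eigenbasis over $\mathbb C$, with eigenvalues $\omega_{\ell\kappa}$ and $\mu_{\ell\kappa}$. Moreover, $\mathcal M_n=\mathcal N(\mathcal P)$, and this space consists of the regular configurations.*

**Theorem III.3 (Polygon Convergence).** *Let $g:\mathbb R^{3n}\to\mathbb R^{3n}$ be $C^1$, with $g(\mathcal M_n)\subseteq\mathcal M_n$. Assume that for some $\gamma>0$,*

$$y^T(Dg(x)-\mathcal L)y\le-\gamma\|y\|^2\quad\text{for all }x\in\mathbb R^{3n},\ y\in\mathcal M_n^\perp. \tag{6}$$

*Then each solution of $\dot x=g(x)-\mathcal Lx$ satisfies, for as long as it exists,*

$$\operatorname{dist}(x(t),\mathcal M_n)\le e^{-\gamma t}\operatorname{dist}(x(0),\mathcal M_n).$$

*Condition (6) holds with $\gamma=\delta/16$ if*

$$\delta:=\min_{\text{transverse}}|\omega_{\ell\kappa}|^2\mu_{\ell\kappa}\;-\sup_{\substack{x\in\mathbb R^{3n}\\ w\in\mathcal M_n^\perp,\ \|w\|=1}}w^T\mathcal P\,Dg(x)\,\mathcal P^Tw>0. \tag{7}$$

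**Remark III.4 (The Printed Hypothesis).** The hypothesis of [1, Thm. III.5] is (7) with the minimum taken over all modes and the supremum over all unit vectors. It implies (7), so that theorem follows from ours. However, it can never hold. The modes with $\ell=0$ make the minimum at most zero, and a unit vector in $\mathcal N(\mathcal P^T)$ makes the supremum at least zero.

The restricted condition can be met. For $N=1$, formula (5) reads

$$\mu_{\ell\kappa}=4k_1\sin(\pi\ell/n)\sin(\pi\ell/n+\kappa\alpha_1).$$

This is positive on all transverse modes when $|\alpha_1-\pi/n|<\pi/n$, and then (7) holds for $g=0$.

## IV. Polyhedral Formations

### A. Formation Subspace

Let $p=(p_1,\dots,p_n)$ list the distinct vertices of the target. Fix $L\ge2$ faces with the following properties:

1. Face $k$ is a regular polygon on $n_k\ge3$ of these vertices.
2. Every vertex belongs to one of the faces.
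3. Any two of the faces are joined by a chain of them in which consecutive faces share an edge.

The trees of faces used in [1], for Johnson solids and for other polygonal meshes, have these properties.

Let $F_k:\mathbb R^{3n}\to\mathbb R^{3n_k}$ list the robots of face $k$ in cyclic order and apply to each position a fixed rotation taking the face normal to $e_z$. In the notation of [1], $F_k=\mathcal R_{\eta_k}E^{(k)}$. The constraints (2) for this face use the angle $2\pi/n_k$. The cyclic order is the one for which the target satisfies them, so $F_kp$ is a regular configuration. (Both the order and the rotations are called counterclockwise in [1], but (2a) requires opposite senses.)

The formation subspace is

$$\mathcal M=\{x: F_kx\in\mathcal M_{n_k}\text{ for all }k\}.$$

The reduced constraint matrix $V$ of [1] has as its rows the rotational constraints on every $F_kx$, together with the in-plane constraints on two adjacent faces. We need only two facts about it, both immediate from this definition: $\mathcal M\subseteq\mathcal N(V)$, and the number of rows is

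$$r=2+3\sum_{k=1}^L(n_k-2). \tag{8}$$

Finally, let

$$\mathcal S=\{(c+sp_1,\dots,c+sp_n): c\in\mathbb R^3,\ s\in\mathbb R\}$$

be the four-dimensional space of translated and scaled targets. As in [1], the scale may be any real number.

### B. Polyhedral Formation Control Law

Each face runs controller (4) with its own horizon and gains, and with angles $\alpha_m=m\pi/n_k$. Let $\mathcal L^{(k)}$ be the corresponding matrix. A robot's velocity is the sum of the commands from its faces, which gives the closed loop of [1]:

$$\dot x=-Ax,\qquad A=\sum_{k=1}^L F_k^T\mathcal L^{(k)}F_k. \tag{9}$$

The matrix $A$ is symmetric because each $\mathcal L^{(k)}$ is.

**Theorem IV.1 (Polyhedron Convergence).** *Assume*

$$J:=-VAV^T\prec0.$$

*Then $\mathcal M=\mathcal S$, and every solution of (9) converges exponentially to the orthogonal projection of $x(0)$ onto $\mathcal M$.*

*Proof.* *Step 1: four directions are at rest.* If $z\in\mathcal S$, then every $F_kz$ is a regular configuration. By Lemma III.1, $z\in\mathcal M$ and $Az=0$.

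*Step 2: there are enough rows.* List the faces so that each one after the first shares an edge with an earlier one. Such a face has at most $n_k-2$ new vertices. Therefore $n\le2+\sum_k(n_k-2)$, and (8) gives $r+4\ge3n$.

*Step 3: no direction is left over.* For $w\in\mathbb R^r$ and $z\in\mathcal S$, Step 1 and the symmetry of $A$ give

$$(V^Tw+z)^TA\,(V^Tw+z)=-w^TJw, \tag{10}$$

which is positive unless $w=0$. In particular, $V^Tw+z=0$ forces $w=0$ and then $z=0$. The linear map $(w,z)\mapsto V^Tw+z$ is thus injective. Its domain has dimension $r+4\ge3n$, so it is onto $\mathbb R^{3n}$.

Now (10) shows that $A$ is positive semidefinite with $\mathcal N(A)=\mathcal S$. By (1), each solution converges exponentially to the projection of $x(0)$ onto $\mathcal S$.

Lastly, $V^T$ is injective, so $\dim\mathcal N(V)=3n-r\le4$. The inclusions $\mathcal S\subseteq\mathcal M\subseteq\mathcal N(V)$ are therefore equalities. $\blacksquare$

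**Remark IV.2 (Rank of $V$).** Here full row rank comes from $J\prec0$. It cannot come from the tree property alone, as asserted in [1, Lemma IV.6], because faces with no common edge may have a common vertex. For example, delete two opposite faces of an octahedron and then one of the remaining six. The five faces left induce a path in the dual graph and cover all six vertices. Then $r=17$, whereas $\mathcal S\subseteq\mathcal N(V)$ gives $\operatorname{rank}V\le14$. The theorem is unaffected, since its hypothesis fails for this choice of faces.

## V. Extension: Control Over Formation Size

We return to a single polygon with $g=0$. Given a desired side length $\rho>0$, define the mean error

$$q(x)=1-\frac1{n\rho}\sum_{i=1}^n\|x_{i+1}-x_i\|.$$

Let $f$ be continuous, with $|f|\le1$ and $qf(q)>0$ for $q\ne0$. Fix a gain $\alpha_0>0$ and a lag $\tau>0$. The size controller of [1] is (4) with $\alpha_m=m\pi/n+\alpha$ for $m=1,\dots,N$, where

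$$\alpha=\alpha_0f\big(q(x((\nu-1)\tau))\big)\quad\text{for }t\in[\nu\tau,(\nu+1)\tau),\quad \nu\ge1.$$

On $[0,\tau)$ we allow any constant $\alpha\in[-\alpha_0,\alpha_0]$. Set

$$h(q)=\sin(\alpha_0f(q)),\qquad b=4\sum_{m=1}^Nk_m\sin(m\pi/n).$$

**Theorem V.1 (Polygon Convergence with Desired Size).** *Assume that*

1. *$\mu_{\ell\kappa}>0$ for every transverse mode and every $\alpha\in[-\alpha_0,\alpha_0]$;*
2. *$|h(q)|\le T|q|$ for $|q|\le1$, where $bT\tau<1/4$.*

*If the orthogonal projection of $x(0)$ onto $\mathcal M_n$ has nonzero side length, then $x(t)$ converges to a regular polygon of side $\rho$. Otherwise all robots converge to their initial centroid.*

The proof is in the appendix.

**Remark V.2 (Comparison of Hypotheses).** In [1, Thm. V.2] the products $|\omega_{\ell\kappa}|^2\mu_{\ell\kappa}$ are required to be positive for all modes, which is impossible at $\ell=0$. Assumption 1 restricts this requirement to the transverse modes. The exceptional initial states form a subspace of codimension two. They are not excluded in [1], but they must be once the hypothesis is corrected.

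The lag bound in [1] is $\tau<\min\{1/C,\,1/(8CT)\}$, and its constant simplifies to

$$C=4\Big(\max_{1\le m<n}\sin(m\pi/n)\Big)\sum_{m=1}^Nk_m\ \ge\ b.$$

It therefore implies our lag bound.

## VI. Conclusions

We proved the polyhedron convergence theorem of [1], under its original hypothesis $J\prec0$, from one cancellation on a regular polygon and a dimension count. We also proved corrected forms of the two planar theorems.

Two questions remain outside this argument. First, $J\prec0$ forces $r=3n-4$, so families of faces with redundant constraints need a different criterion. Second, collision avoidance makes the closed loop nonlinear, and our proof of the polyhedron theorem does not cover it.

## Appendix

### A. Proofs for Section III

The first proof is the usual Fourier diagonalization, as in [1], [4]. The second writes out the partial contraction estimate of [6] in the Euclidean metric.

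*Proof of Lemma III.2.* Choose an orthonormal basis $e_{-1},e_0,e_1$ of $\mathbb C^3$ with $R_\theta e_\kappa=e^{j\kappa\theta}e_\kappa$. The vectors whose $i$th block is $n^{-1/2}e^{2\pi ji\ell/n}e_\kappa$ form an orthonormal basis of $\mathbb C^{3n}$. On such a vector, $Z$ acts as $e^{2\pi j\ell/n}$ and $R_\theta$ acts as $e^{j\kappa\theta}$. Substitution gives the stated eigenvalues, and hence $\dim\mathcal N(\mathcal P)=5$.

The $i$th block of $\mathcal Px$ is $R_{2\pi/n}(x_{i+2}-x_{i+1})-(x_{i+1}-x_i)$, so $\mathcal N(\mathcal P)\subseteq\mathcal M_n$. The regular configurations also form a five-dimensional subspace of $\mathcal M_n$. It remains to show that $\dim\mathcal M_n\le5$.

Under (2), all $n$ edges have the same vertical component. The edges sum to zero, so they are horizontal. By (2a), $x$ is then determined by $x_1$ and the horizontal vector $x_2-x_1$. $\blacksquare$

*Proof of Theorem III.3.* Write $x=z+y$ with $z\in\mathcal M_n$ and $y\in\mathcal M_n^\perp$. We have $g(z)\in\mathcal M_n$ by assumption and $\mathcal Lz\in\mathcal M_n$ by Lemma III.2. The mean value theorem, applied to $s\mapsto y^Tg(z+sy)$, gives a point $\xi$ with

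$$\frac12\frac{d}{dt}\|y\|^2=y^T\big(g(z+y)-g(z)\big)-y^T\mathcal Ly=y^T(Dg(\xi)-\mathcal L)y\le-\gamma\|y\|^2.$$

Integration proves the first claim.

Now assume (7). By Lemma III.2, each $y\in\mathcal M_n^\perp$ equals $\mathcal P^Tw$ for some $w\in\mathcal M_n^\perp$. Since $|\omega_{\ell\kappa}|\le4$, we have $\|y\|\le4\|w\|$. The eigenvalues of $\mathcal P\mathcal L\mathcal P^T$ on $\mathcal M_n^\perp$ are the transverse products $|\omega_{\ell\kappa}|^2\mu_{\ell\kappa}$. Hence

$$y^T(Dg(x)-\mathcal L)y\le-\delta\|w\|^2\le-\frac{\delta}{16}\|y\|^2.\qquad\blacksquare$$

### B. Proof for Section V

We take the logarithm of the size and bound its overshoot. This is a standard method for delayed population models; see [11, Thms. 2 and 3]. Here it is adapted to allow a vanishing measurement error.

*Proof of Theorem V.1.* The mode $(1,1)$ is transverse, and by (5) its eigenvalue takes opposite values at $\alpha=\pi/2$ and $\alpha=-\pi/2$. Assumption 1 therefore forces $\alpha_0<\pi/2$. In particular, $h(q)$ has the sign of $q$.

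*Reduction to a scalar recursion.* Write $x=\bar x+z+y$, where $\bar x$ places every robot at the centroid, $z$ is a regular configuration centered at the origin, and $y\in\mathcal M_n^\perp$. These parts correspond to the modes with $\ell=0$, the modes $(\mp1,\pm1)$, and the transverse modes. The eigenbasis does not depend on $\alpha$, and (5) gives $\mu_{0\kappa}=0$ and $\mu_{\mp1,\pm1}=-b\sin\alpha$. Thus $\bar x$ is constant and $\dot z=b\sin(\alpha)\,z$. By Assumption 1 and compactness, the transverse eigenvalues have a positive lower bound, so $y\to0$.

If $z(0)=0$, it follows that $x\to\bar x$. Otherwise $z(t)=e^{s(t)}z_*$, where $z_*$ is a fixed regular configuration of side $\rho$ and $s$ is affine between sampling times. Put $s_\nu=s(\nu\tau)$, $q_\nu=q(x(\nu\tau))$ and $d_\nu=s_{\nu+1}-s_\nu$. Each side length of $x$ differs from that of $z$ by at most $2\|y\|$, so

$$d_\nu=b\tau\,h(q_{\nu-1}),\qquad q_\nu=1-e^{s_\nu}+o(1). \tag{11}$$

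It remains to show that $s_\nu\to0$.

*An overshoot grows for at most two steps.* Writing $a^+=\max\{a,0\}$, we claim that for either sign,

$$\limsup(\pm s_\nu)\le2\limsup\,(\pm d_\nu)^+. \tag{12}$$

Fix $\eta>0$. For large $\nu$, (11) shows that $s_{\nu-1}>\eta$ implies $d_\nu<0$. If $s_\nu>\eta$ for all large $\nu$, then $s_\nu$ would eventually decrease to a limit $s_\infty\ge\eta$. Its increments would tend to $b\tau h(1-e^{s_\infty})<0$, a contradiction. So $s_\nu\le\eta$ infinitely often.

Given a large $\nu$, let $i\le\nu$ be the last index with $s_i\le\eta$. Then $i\to\infty$ as $\nu\to\infty$. Among $d_i,\dots,d_{\nu-1}$ only the first two can be positive, so

$$s_\nu\le\eta+d_i^++d_{i+1}^+.$$

Letting $\nu\to\infty$ and then $\eta\to0$ proves (12) for the plus sign. The same argument applies to $-s_\nu$, because $s_{\nu-1}<-\eta$ implies $d_\nu>0$ for large $\nu$.

*Conclusion.* Since $|d_\nu|\le b\tau$, (12) shows that $\sigma:=\limsup|s_\nu|$ is finite. Put $\theta=bT\tau<1/4$. We always have $q_\nu\le1$, so $d_\nu\le\theta$ for $\nu\ge1$. By (12), $s_\nu<1/2$ for large $\nu$.

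For $s<1/2$ we have $1-e^s>1-\sqrt e>-1$ and $|1-e^s|\le2|s|$. Hence eventually $|q_\nu|\le1$, and (11) with Assumption 2 gives

$$|d_\nu|\le2\theta|s_{\nu-1}|+o(1).$$

Applying (12) once more yields $\sigma\le4\theta\sigma$, so $\sigma=0$. Therefore $x(t)\to\bar x+z_*$. $\blacksquare$
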